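# A Short Proof of Witness-Based Correctness for NegamaxTTW

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth-limited alpha-beta search with a transposition table may reuse results from beyond its own horizon. Wesselink, Huizing and van de Wetering showed that for one such algorithm, NegamaxTTW, every result is nevertheless justified by a single expansion of the truncated game tree, called a witness. Their theorem assumes a finite tree, a window with α < β and a valid initial table, and its proof is a Dafny development of about 850 lines. We prove the same theorem by a one-page induction that maintains no witness during the search loop. The witness is formed once, after the loop, and checked by two one-sided inequalities. Marsland's variant NegamaxTTM is known to violate the criterion. Under the same assumptions, our argument shows that it satisfies a relaxed criterion with one witness per inequality. Our proofs have not been mechanized.

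## 1 Introduction

Alpha-beta pruning evaluates a game tree while skipping moves that cannot change the outcome. Its classical analysis is due to Knuth and Moore [3], and the fail-soft form used here is due to Fishburn [2]. Nipkow [6] verified several variants in Isabelle, Li et al. [4] treated cached search with partially ordered values, and Escardó and Oliva [1] recently verified a monadic formulation without a table. These results compare the returned value with the value of one fixed tree.

When a depth-limited search reuses deeper results, the appropriate tree depends on the run. Wesselink, Huizing and van de Wetering [9] therefore ask for a *witness*: some expansion of the truncated tree for which the result is correct. Their main theorem states that NegamaxTTW always has one. Their proof, the only earlier one known to us, carries a witness through the loop over the children and relates it to a partial negamax value after every iteration.

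In this paper we remove that invariant. We let the loop finish, place the children's witnesses under a common root, and check a lower and an upper bound separately. The lower bound needs just one child. The upper bound is required only when no child was pruned. The exact case is the conjunction of the two and needs no argument of its own.

The ingredients are familiar from search on a fixed tree. Two-sided reformulations of Fishburn's postcondition occur in Nipkow's work [6]. The use of one child for one bound and all children for the other underlies solution trees [7,8]. Selecting the first maximizing child is also a known device; see for instance [1]. Our contribution is to show that these ingredients, with two immediate properties of expansions, give the whole theorem of [9].

## 2 Definitions

We use the model of [9]. *Values* range from −∞ to ∞. They may be the integers with two infinite elements added, or the integers in [−∞, ∞] for a positive integer constant ∞, as in the Dafny model.

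A *node*, or finite *game tree*, u consists of a value u.eval, a color u.color = ±1, and a list of children v₁, …, vₙ with n ≥ 0. Nodes are compared structurally. We define

$$
\mathrm{negamax}(u)=\begin{cases}u.\mathrm{color}\cdot u.\mathrm{eval}&\text{if } n=0,\\ \max_{1\le i\le n}\,(-\mathrm{negamax}(v_i))&\text{if } n>0.\end{cases}
$$

If colors alternate, as assumed in [9], this is u.color times the minimax value. Our correctness proofs do not need alternation.

### 2.1 Alpha-beta Pruning

Let α < β. A result x is *acceptable* for a true value e and the window (α, β) if

$$
e\le x\le\alpha\quad\text{or}\quad\alpha<e=x<\beta\quad\text{or}\quad\beta\le x\le e .
$$

This is the predicate is-ab-result of [9]. It is equivalent to the conjunction of

$$
x>\alpha\ \Rightarrow\ x\le e, \tag{L}
$$

$$
x<\beta\ \Rightarrow\ e\le x. \tag{U}
$$

Indeed, both formulations say e ≤ x when x ≤ α, e = x when α < x < β, and x ≤ e when x ≥ β.

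### 2.2 Transposition Tables

A *transposition table* T is a partial map from nodes to entries (z, d, f). Here z is a value, d is a search depth, and the flag f is one of EX (exact), LB (lower bound) and UB (upper bound). All recursive calls share one table.

## 3 Algorithm Pseudocode

The following is NegamaxTTW from [9, Algorithm 3]. We write a for the running lower end of the window, so that α keeps its initial value.

```
function NegamaxTTW(u, α, β, d):
                                                     ▷ Table Lookup
 1  if T[u] = (z, d′, f) exists and d′ ≥ d then
 2      if f = EX or (f = LB and z ≥ β) or (f = UB and z ≤ α) then return z
                                                     ▷ Negamax Search
 3  if d = 0 or u has no children then return u.color · u.eval
 4  x := −∞;  a := α
 5  for v in u.children do
 6      x := max(x, −NegamaxTTW(v, −β, −a, d − 1))
 7      a := max(a, x)
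 8      if a ≥ β then break
                                                     ▷ Table Update
 9  f := UB if x ≤ α,  LB if x ≥ β,  EX otherwise
10  T[u] := (x, d, f)
11  return x
```

NegamaxTTM, the version of Marsland's algorithm [5] studied in [9], differs in two places.

- If the test in line 1 succeeds but line 2 does not return, the entry narrows the window. Flag LB replaces α by max(α, z), and flag UB replaces β by min(β, z). Lines 3–11 then use the narrowed window. Its lower end is still below its upper end, because line 2 did not return.
- Line 10 is skipped if T already holds an entry for u of depth greater than d.

In [9], the loop of NegamaxTTM passes max(α, x) for a and stops when x ≥ β. This is the same computation as lines 4–8, since a = max(α, x) and α < β.

## 4 Verification by Induction

### 4.1 Correctness of Transposition Table Search

An expansion of u at depth d is obtained by turning some nodes at distance at least d from the root into leaves. Formally, let u have children v₁, …, vₙ and let d ≥ 0. The set E(u, d) of *expansions* consists of the trees w that have the evaluation and color of u and satisfy one of the following:

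- **(E1)** d = 0 and w has no children;
- **(E2)** w has exactly n children w₁, …, wₙ, and wᵢ ∈ E(vᵢ, max(d − 1, 0)) for every i.

This is the predicate is-expansion of [9, Eq. (8)]. As there, two occurrences of the same subtree may be expanded differently.

A *witness* for the result x of a call with arguments (u, α, β, d) is a tree w ∈ E(u, d) such that (L) and (U) hold with e = negamax(w). An entry (z, d, f) for u is *valid* if some w ∈ E(u, d) satisfies

$$
f\ne\mathrm{UB}\ \Rightarrow\ z\le\mathrm{negamax}(w),\qquad f\ne\mathrm{LB}\ \Rightarrow\ \mathrm{negamax}(w)\le z. \tag{1}
$$

A table is valid if all its entries are. These are the conditions of [9, Eqs. (9) and (10)].

We need two facts about expansions:

$$
u\in E(u,d),\qquad\qquad E(u,d')\subseteq E(u,d)\quad\text{for } d'\ge d. \tag{2}
$$

Both follow by induction on the height of u. For the first, use (E2). For the second, a tree admitted by (E1) forces d = d′ = 0, and for a tree admitted by (E2) we apply the induction hypothesis to its children.

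### 4.2 Verification of NegamaxTTW

**Theorem 1 (Wesselink, Huizing and van de Wetering [9]).** *Let u be a finite game tree, d ≥ 0 and α < β, and let T be valid. Then NegamaxTTW(u, α, β, d) terminates, keeps T valid, and returns a value that has a witness. This remains true if T is replaced by arbitrary valid tables during the run.*

*Proof.* We use induction on d and follow the phases of the algorithm.

**Table lookup.** Suppose line 2 returns z. Take a tree w that satisfies (1) for the entry. By (2), it lies in E(u, d). If z > α, the test in line 2 rules out f = UB, so (1) gives (L). If z < β, the test rules out f = LB, so (1) gives (U).

**Negamax search.** If line 3 returns, take u with its children removed. This tree lies in E(u, d), and its negamax value equals the result.

Otherwise d > 0 and u has children v₁, …, vₙ with n ≥ 1. Write yᵢ for the negated result of the call on vᵢ. That call has the window (−β, −aᵢ), where

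$$
a_i=\max(\alpha,y_1,\dots,y_{i-1}).
$$

We have aᵢ < β, since α < β and the loop has not yet been left. The induction hypothesis therefore applies to each call in turn: it terminates, keeps T valid, and has a witness wᵢ ∈ E(vᵢ, d − 1). Say the loop makes k calls, so that 1 ≤ k ≤ n and x = max(y₁, …, yₖ).

For the pruned children i > k, put wᵢ = vᵢ. Let w be u with its children replaced by w₁, …, wₙ. Then w ∈ E(u, d) by (2) and (E2). With eᵢ = −negamax(wᵢ), the value of w is e = max(e₁, …, eₙ). For i ≤ k, conditions (U) and (L) of the i-th call read, after negation,

$$
y_i>a_i\ \Rightarrow\ y_i\le e_i,\qquad\qquad y_i<\beta\ \Rightarrow\ e_i\le y_i. \tag{3}
$$

We check that w is a witness for x.

- **(L)** Let x > α, and take the first i with yᵢ = x. Then α and all earlier yⱼ are less than x, so yᵢ > aᵢ. By (3), x = yᵢ ≤ eᵢ ≤ e.
- **(U)** Let x < β. Then max(α, x) < β, so no break occurred and k = n. Every i has yᵢ ≤ x < β, so (3) gives eᵢ ≤ yᵢ ≤ x. Hence e ≤ x.

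**Table update.** The flag chosen in line 9 satisfies

$$
f\ne\mathrm{UB}\ \Rightarrow\ x>\alpha,\qquad\qquad f\ne\mathrm{LB}\ \Rightarrow\ x<\beta. \tag{4}
$$

Together with (L) and (U), this gives (1) for the new entry and the tree w. So T stays valid.

The only property of T used anywhere is its validity, which proves the last assertion as well. ∎

### 4.3 Verification of NegamaxTTM

The companion result of [9] is that Theorem 1 fails for NegamaxTTM. For completeness we give a compact instance of their construction.

**Proposition 2 ([9]).** *Assume ∞ > 3. There is a tree with alternating colors on which NegamaxTTM, started with an empty table, returns a value that has no witness.*

*Proof.* Write a leaf as its evaluation, and an internal node as the list of its children. Internal nodes have evaluation 0, and colors alternate starting from +1 at the root r. Put

$$
c=[3],\quad b=[c],\quad g=[2,1],\quad v=[b,g],\quad r=\big[\,[0,v],\ [[[v]]]\,\big].
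$$

Search r at depth 6 with the window (−∞, ∞). The only internal node at distance at least 6 is the second occurrence of c. Thus E(r, 6) has two members. Their values are 1, if that node is made a leaf, and 3 otherwise.

The first call on v has depth 4 and window (−∞, 0). It stops after b, having stored

$$
c\mapsto(3,2,\mathrm{LB}),\qquad b\mapsto(-3,3,\mathrm{UB}),\qquad v\mapsto(3,4,\mathrm{LB}).
$$

The first child of r then returns 0.

The second call on v has depth 2 and window (0, ∞), which its entry narrows to (3, ∞). It calls b with (−∞, −3), which calls c with (3, ∞) at depth 0. The entries for b and c cause no return and no narrowing, and both calls return 0. Next, g is searched with (−∞, −3), stops after its first leaf, and returns −2. So v returns 2, and so does r. This result is strictly inside the initial window, but is neither 1 nor 3. ∎

The authors of [9] ask for a relaxed criterion that NegamaxTTM does meet. The proof of Theorem 1 suggests one, because it never mixes the two bounds. Call a result *weakly justified* if each of (L) and (U) holds for some expansion in E(u, d), not necessarily the same one. Likewise, call an entry *weakly valid* if each implication in (1) holds for some expansion at the entry's depth. Valid entries are weakly valid.

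**Proposition 3.** *Let u be a finite game tree, d ≥ 0 and α < β, and let all entries of T be weakly valid. Then NegamaxTTM(u, α, β, d) terminates, keeps all entries weakly valid, and returns a weakly justified value.*

*Proof.* We repeat the induction of Theorem 1. At a lookup, (L) used only the first implication of (1), and (U) only the second. This settles a return in line 2.

Otherwise let (α′, β′) be the window after any narrowing. A return in line 3 is treated as before. For the loop, (L) used only the children's (U), and (U) only the children's (L). We therefore form the tree w twice, once from each family of expansions. This shows that x is weakly justified for (α′, β′). By (4) for that window, the new entry, if written, is weakly valid.

It remains to pass to (α, β). For (L), the only new case is α < x ≤ α′. Here α′ is the value of an LB entry for u of depth at least d. Weak validity and (2) give w ∈ E(u, d) with x ≤ α′ ≤ negamax(w). For (U), the only new case is β′ ≤ x < β, where a UB entry gives w ∈ E(u, d) with negamax(w) ≤ β′ ≤ x. ∎

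In particular, a result strictly inside the window lies between the values of two expansions. If d is at least the height of u, then E(u, d) = {u}, and the result is acceptable for negamax(u) itself.

### 4.4 Variants of NegamaxTTW

Three modifications of NegamaxTTW are verified separately in [9, Section 4.5]. The proof of Theorem 1 covers each of them.

- **Keeping deeper entries.** Omitting a write leaves a valid table valid.
- **Fishburn's loop.** It makes the same calls and computes the same x, as noted in Section 3.
- **Classifying against the running bound a.** If the test x ≥ β takes priority over x ≤ a, the flag is LB for x ≥ β and UB otherwise. This choice satisfies (4), which is all the proof requires of line 9.

## 5 Results

Our main result is a shorter proof of Theorem 1, with the full fail-soft postcondition, preservation of table validity, and the permissive table model of [9].

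The length of a mechanized proof cannot be compared directly with that of a written one, so we compare their structure. The proof presented in [9] uses an auxiliary partial negamax function and eight loop invariants, two of which assert the existence of an expansion. It invokes five dedicated lemmas, including separate ones for continuing and for breaking the loop. Its supporting theory of expansions includes transitivity and replacement of subtrees.

Our proof needs no partial negamax values, never modifies a witness, and treats both loop exits together. About the loop it uses only that x and a are running maxima, that a < β at each call, and that the table stays valid. About expansions it uses only the definition and (2).

As a by-product, Proposition 3 gives one answer to the question in [9] about a relaxed criterion for NegamaxTTM.

## 6 Conclusions

On finite trees, with α < β and a valid table, the correctness of NegamaxTTW reduces to two observations. The first child that attains the result supplies the lower bound, and a result below β means that every child was searched. NegamaxTTW obtains both bounds from one tree. NegamaxTTM may take one bound from the table and the other from a fresh search, which is why it can need two.

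A natural next step is to mechanize the argument. It would also be interesting to see which guarantees the two-witness criterion yields for algorithms that combine several searches, such as MTD(f) [7].

## References

1. Escardó, M.H., Oliva, P.: Alpha-beta pruning via monadic continuations. arXiv:2611.32320 (2026)
2. Fishburn, J.P.: Another optimization of alpha-beta search. SIGART Newsletter 84, 37–38 (1983)
3. Knuth, D.E., Moore, R.W.: An analysis of alpha-beta pruning. Artificial Intelligence 6(4), 293–326 (1975)
4. Li, J., Zanuttini, B., Cazenave, T., Ventos, V.: Generalisation of alpha-beta search for AND-OR graphs with partially ordered values. In: IJCAI 2022, pp. 4769–4775 (2022)
5. Marsland, T.A.: A review of game-tree pruning. ICCA Journal 9(1), 3–19 (1986)
6. Nipkow, T.: Alpha-beta pruning verified. In: ITP 2024. LIPIcs, vol. 309, article 1 (2024). Isabelle theories: Alpha-Beta Pruning, Archive of Formal Proofs (2024)
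7. Plaat, A., Schaeffer, J., Pijls, W., de Bruin, A.: Best-first fixed-depth minimax algorithms. Artificial Intelligence 87, 255–293 (1996)
8. Stockman, G.C.: A minimax algorithm better than alpha-beta? Artificial Intelligence 12(2), 179–196 (1979)
9. Wesselink, W., Huizing, K., van de Wetering, H.: Formal verification of minimax algorithms. arXiv:2509.20138 (2025)
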